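# Non-Linear Reinforcement Learning in Large Action Spaces without Completeness: The Optimal Rate is $\epsilon^{-2^{H-1}}$

Claude

*Autonomous unpublished manuscript*

## Abstract

When actions are few, Reinforcement Learning (RL) with a small Bellman rank needs only a realizable class $\mathcal F$ of value functions. For large action spaces, Agarwal and Zhang (2022a) obtained an $\epsilon^{-4}$ sample complexity when the Bellman errors have an unknown linear embedding and $\mathcal F$ is also Bellman complete. They asked whether completeness can be removed. We determine the cost of removing it.

Suppose that the Bellman rank is bounded over roll-in policies that may switch between greedy policies. We give a posterior sampling algorithm that finds an $\epsilon$-optimal policy in $(O(dH^2)/\epsilon)^{2^{H-1}}\ln|\mathcal F|$ episodes, where $H$ is the horizon and $d$ bounds the rank and the embedding dimension. We prove that the exponent $2^{H-1}$ is optimal at every horizon $H\ge2$, even for Bellman rank one. The sample complexity is thus logarithmic in the class size but doubly exponential in the horizon. If the rank is bounded only over greedy roll-ins, as in the original formulation, then $\Omega(|\mathcal F|)$ episodes are necessary already at horizon three.

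## 1 Introduction

Guarantees for value-based RL rest on two kinds of assumptions. Structural conditions, such as a small Bellman rank, make exploration possible. Expressivity conditions relate the learner's function class to the environment. The basic expressivity condition is *realizability*, which asks that the class contain the optimal value function. *Completeness* asks that the class be closed under Bellman backups. It is far more demanding, and enlarging the class can destroy it. Jiang et al. (2017) showed that with a small Bellman rank and few actions, realizability is enough.

Agarwal and Zhang (2022a) extended this theory to arbitrary action spaces. They assume that at each state, the Bellman errors are linear in some unknown low-dimensional features of the action. This covers finite action sets, linear MDPs and certain combinatorial action sets. Their analysis uses completeness, and they leave its removal open, both for large action spaces and for their context-dependent version of the Bellman rank. Related later results keep completeness, assume a model class, or require a known estimator of the average Bellman error, which an unknown embedding does not supply. This leaves the following question.

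> *What is the sample complexity of non-linear RL in large action spaces when the value function class is only realizable?*

The answer is tied to one step of their analysis. Their decoupling inequality for actions loses a square root, which turns $\epsilon^{-2}$ into $\epsilon^{-4}$. We show that without completeness, a square root is lost at every transition of the episode, and that no algorithm can avoid this.

| Roll-ins in the rank condition | Further assumption | Episodes | Reference |
|---|---|---|---|
| Greedy | Few actions | $\mathrm{poly}\cdot\epsilon^{-2}$ | Jiang et al. (2017) |
| Greedy | Completeness | $\mathrm{poly}\cdot\epsilon^{-4}$ | Agarwal and Zhang (2022a) |
| Switching | None | $\epsilon^{-2^{H-1}}$, exponent optimal | Theorems 1 and 2 |
| Greedy | None | $\Omega(\lvert\mathcal F\rvert)$ at $H=3$ | Theorem 3 |
| All policies | Product class | At least $4^H$ | Theorem 4 |

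*Table 1: Sample complexity under realizability, small Bellman rank and linear embeddability.*

**Our Contributions.**

1. We give the first guarantee for unknown action embeddings that needs neither completeness nor a model class. The algorithm redraws its posterior sample within an episode and combines temporal-difference regression with an optimistic Monte Carlo loss.
2. We prove a lower bound with the same exponent $2^{H-1}$. At constant accuracy, it gives problems of Bellman rank one that require $2^{2^{H-1}}$ episodes.
3. We answer both open questions about completeness in the negative. Under the remaining assumptions of Agarwal and Zhang, nothing substantially improves on trying every greedy policy. Their context-dependent Bellman rank is insufficient even with two actions.
4. We show that an exponential cost remains if the class is a product over time steps and the rank condition holds for all policies.

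Our results are statistical, and we do not optimize the dependence on $d$ and $H$ in the base of the exponent. Appendix A discusses related work and the origins of the tools we use.

## 2 Setting

We consider an episodic MDP with horizon $H\ge2$, a countable state space $\mathcal X$ and an arbitrary action set $\mathcal A$. Each state determines its time step. An episode begins at $x^1\sim\mathcal D$. At step $h$, the learner chooses $a^h$ and observes $(r^h,x^{h+1})$, whose law depends on $(x^h,a^h)$. Rewards are nonnegative and $\sum_h r^h\le1$. We write $V^\pi$, $V_\star$ and $Q_\star$ for the usual value functions, and
$$\mathrm{Regret}(\pi)=\mathbb E\,[V_\star(x^1)-V^\pi(x^1)].$$

The learner knows a finite class $\mathcal F$ of functions $\mathcal X\times\mathcal A\to[0,1]$, with $|\mathcal F|\ge2$. Let $f(x)=\max_a f(x,a)$, with value zero after step $H$. We assume that the maximum is attained, and let $\pi_f$ be the greedy policy under a fixed tie-breaking rule.

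**Assumption 1 (Realizability).** $Q_\star\in\mathcal F$.

A learner is *$\epsilon$-successful* on an MDP if it returns a policy with regret at most $\epsilon$ with probability at least $1/2$. Our lower bounds allow arbitrary adaptive learners, and output policies that are randomized and history-dependent.

## 3 Structural Conditions

The Bellman error of $f$ is
$$\mathcal E(f;x,a)=f(x,a)-\mathbb E\,[r^h+f(x^{h+1})\mid x^h=x,\ a^h=a].$$

**Assumption 2 (Bellman rank over a policy set $\Pi$).** For each $h$ there are unknown maps $\psi^h,u^h$ into $\mathbb R^{d_1}$ such that
$$\mathbb E_{x^h\sim\pi}\,\mathcal E(f;x^h,\pi_f(x^h))=\langle\psi^h(\pi),u^h(f)\rangle\qquad\text{for all }\pi\in\Pi,\ f\in\mathcal F.$$

**Assumption 3 (Linear embeddability).** There are unknown maps $w,\phi$ into $\mathbb R^{d_2}$ such that
$$\mathcal E(f;x,a)=\langle w(f,x),\phi(x,a)\rangle\qquad\text{for all }f\in\mathcal F,\ x\in\mathcal X,\ a\in\mathcal A.$$

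Assumption 3 is the finite-dimensional form of the embedding condition of Agarwal and Zhang. It says that the matrix $(\mathcal E(f;x,a))_{f,a}$ has rank at most $d_2$ at every state.

**Choice of roll-in policies.** The original definition of Bellman rank uses the *greedy* policies $\Pi_{\rm gr}=\{\pi_f:f\in\mathcal F\}$. A *switching* policy is specified by $g_1,\dots,g_H\in\mathcal F$ and plays $\pi_{g_h}$ at step $h$. We denote the set of these by $\Pi_{\rm sw}$. The two sets coincide for product classes $\mathcal F=\mathcal F^1\times\dots\times\mathcal F^H$. In low-rank MDPs and block MDPs, Assumption 2 holds for all policies, whatever the class.

**Contextual Bellman rank.** Agarwal and Zhang condition the expectation in Assumption 2 on $x^1$ and let both factors depend on $x^1$. We call this the *contextual form*. A problem satisfying Assumption 2 satisfies the contextual form after a single-state step is prepended.

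## 4 The Thompson Sampling with Resampling algorithm

We first note that the embedding can be computed at the last step. For a state $x$ at step $H$, we have $\mathcal E(f;x,\cdot)=f(x,\cdot)-Q_\star(x,\cdot)$. The known space
$$\mathcal W(x)=\mathrm{span}\{f(x,\cdot)-f'(x,\cdot):f,f'\in\mathcal F\}$$
therefore has dimension at most $d_2$. Let $\mathcal A(x)=\{\pi_f(x):f\in\mathcal F\}$. By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\rho(x)$ on this finite set such that
$$\max_{a\in\mathcal A(x)}\varphi(a)^2\le d_2\,\mathbb E_{a\sim\rho(x)}\,\varphi(a)^2\qquad\text{for all }\varphi\in\mathcal W(x).\tag{1}$$
At earlier steps, $\mathcal W(x)$ can have dimension $|\mathcal F|-1$, and such a design is of no help.

---

**Algorithm 1: Thompson Sampling with Resampling (TS-R)**

*Input:* weights $\lambda_h,\mu_h$, learning rate $\eta$, number of rounds $T$. Let $p_1$ be uniform on $\mathcal F$.

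For $t=1,\dots,T$:

1. For each $h=1,\dots,H$, run one episode, called *episode $h$*.
   - At each step $k<h$, draw a new $g\sim p_t$ with probability $1/k$, and otherwise keep the current $g$. Play $\pi_g$.
   - If $h<H$, draw a new $g\sim p_t$ and follow $\pi_g$ from step $h$ to the end. If $h=H$, draw the last action from $\rho$.
   - Record the state $x_t^h$, action $a_t^h$, reward $r_t^h$ and next state $y_t^h$ of step $h$. Also record the total reward $R_t^h$ from step $h$ onward.
2. With $\bar f_t(x)=\mathbb E_{g\sim p_t}\,g(x)$, define
$$\ell^h_{t,\rm MC}(f)=\big(f(x_t^h)-R_t^h\big)^2-4f(x_t^h),\qquad \ell^h_{t,\rm TD}(f)=\big(f(x_t^h,a_t^h)-r_t^h-\bar f_t(y_t^h)\big)^2.$$
3. Set $L_t=\sum_{h<H}\lambda_h\ell^h_{t,\rm MC}+\sum_{h\le H}\mu_h\ell^h_{t,\rm TD}$ and $p_{t+1}(f)\propto p_t(f)e^{-\eta L_t(f)}$.

*Return* $\hat\pi=\pi_f$, where $f\sim p_\tau$ and $\tau$ is uniform on $\{1,\dots,T\}$.

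---

**A Monte Carlo loss in place of completeness.** Temporal-difference regression identifies $Q_\star$ only if its targets are close to $V_\star$. The Monte Carlo loss controls these targets. Expected returns never exceed $V_\star$, so a posterior that is optimistic, yet does not overestimate its own returns, must concentrate near $V_\star$. The linear term is the Feel-Good term of Zhang (2021), used here at every step before the last.

**Resampling within an episode.** Agarwal and Zhang use one posterior sample to roll in and a second to roll out. Our argument is recursive, so every roll-out must also occur as a roll-in for later steps. The rule $1/k$, familiar from reservoir sampling, achieves this at the cost of a factor $H$.

## 5 Main Results

Let $d=\max\{d_1,d_2,1\}$ and $\epsilon\in(0,1]$. We set
$$\kappa=\frac{\epsilon}{2^{11}dH^2},\qquad\lambda_h=\kappa^{1-2^{h-1}}\ \ (h\le H),\qquad\mu_h=\frac{\lambda_{h+1}}{8H}\ \ (h<H),\qquad\mu_H=12d\lambda_H,$$
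$$\Lambda=\sum_{h<H}\lambda_h+\sum_{h\le H}\mu_h,\qquad\eta=\frac1{144\Lambda},\qquad T=\left\lceil H^{-2}\kappa^{-2^{H-1}}\ln|\mathcal F|\right\rceil.$$

**Theorem 1 (Upper bound).** *Suppose Assumptions 1–3 hold with $\Pi=\Pi_{\rm sw}$. Then TS-R satisfies $\mathbb E\,\mathrm{Regret}(\hat\pi)\le\epsilon$ and uses at most*
$$\left(\frac{2^{11}dH^2}{\epsilon}\right)^{2^{H-1}}\ln|\mathcal F|$$
*episodes. The same holds under the contextual form of Assumption 2.*

The bound does not depend on the numbers of states and actions, or on the norms of the factors. Its exponent is unavoidable.

**Theorem 2 (Lower bound).** *Let $H\ge3$ and $0<\epsilon\le1/128$. There are a class $\mathcal F$ and a finite family of MDPs satisfying Assumptions 1–3 with $\Pi=\Pi_{\rm sw}$ and*
$$|\mathcal F|=\left\lceil16H(64\epsilon)^{-2^{H-1}}\right\rceil,\qquad d_1=1,\qquad d_2=\lceil36\ln|\mathcal F|\rceil,$$
*such that every learner that is $\epsilon$-successful on the whole family uses at least $(64\epsilon)^{-2^{H-1}}$ episodes.*

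**Corollary 1 (Optimal exponent).** *Fix $H\ge2$. Under Assumptions 1–3 with $\Pi=\Pi_{\rm sw}$, a sample complexity of $\mathrm{poly}(d_1,d_2,\ln|\mathcal F|)\cdot\epsilon^{-c}$ is achievable if and only if $c\ge2^{H-1}$. The polynomial may depend on $H$.*

*Proof.* Sufficiency follows from Theorem 1 at accuracy $\epsilon/2$ and Markov's inequality. For $H\ge3$, the polynomial is polylogarithmic in $1/\epsilon$ on the instances of Theorem 2, which gives necessity. For $H=2$, necessity is the classical $\epsilon^{-2}$ bound for two-armed bandits. ∎

At $\epsilon=1/128$, Theorem 2 shows that a horizon of about $\log_2\log_2|\mathcal F|$ forces $\Omega(|\mathcal F|/H)$ episodes. With greedy roll-ins, a constant horizon does.

**Theorem 3 (Greedy roll-ins).** *For every $N\ge3$ there are a class of size $N$ and a family of MDPs with $H=3$ satisfying Assumptions 1–3 with $\Pi=\Pi_{\rm gr}$, $d_1=1$ and $d_2=2$, on which every $1/8$-successful learner needs at least $N/24-8$ episodes. Assumption 2 also holds in its contextual form.*

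These instances satisfy every assumption of Agarwal and Zhang except completeness. The bound is tight up to a logarithm, since one can evaluate all $N$ greedy policies. The horizon is minimal: at $H=2$, greedy and switching roll-ins induce the same state distributions, so Theorem 1 applies.

**Corollary 2 (Mixtures of MDPs with two actions).** *For every even $H\ge6$ there is a family of realizable problems with two actions, $\ln|\mathcal F|\le H$ and contextual Bellman rank at most two over $\Pi_{\rm gr}$, on which every $1/8$-successful learner needs $\Omega(2^{H/2})$ episodes.*

Our last result shows that strengthening the structural conditions does not restore a polynomial bound.

**Theorem 4 (Product classes and all roll-ins).** *For every $H\ge2$ there are a product class with $\ln|\mathcal F|=O(H^2)$ and a family of MDPs satisfying Assumptions 1–3, with $\Pi$ the set of all policies, $d_1=1$ and $d_2=O(H)$, on which every $1/128$-successful learner needs at least $4^H$ episodes.*

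## 6 Proof of Theorem 1

The proof rests on three propositions, which are proved in Appendix B. Fix a round $t$ and condition on the earlier rounds. Let $f\sim p_t$ be independent of the episodes in round $t$, and define
$$D_h=\mathbb E\big(f(x_t^h)-V_\star(x_t^h)\big)^2,\qquad A_h=\mathbb E\big(f(x_t^h,a_t^h)-Q_\star(x_t^h,a_t^h)\big)^2,$$
$$C_h=\mathbb E\,\big|\mathcal E(f;x_t^h,\pi_f(x_t^h))\big|,\qquad S_h=\mathbb E\,\mathcal E(f;x_t^h,\pi_f(x_t^h))^2,\qquad G_h=\mathbb E\big[f(x_t^h)-V^{\pi_f}(x_t^h)\big].$$
Set $D_{H+1}=0$. The structural conditions bound the overestimation $G_h$ in terms of regression errors.

**Proposition 1 (Decoupling).** *We have $\max\{D_H,S_H\}\le dA_H$. For $h<H$,*
$$C_h\le\sqrt{2d(A_h+HD_{h+1})},\qquad S_h\le2C_h,\qquad G_h\le C_h+\sum_{k>h}\sqrt{dHS_k}.$$

The losses give bounds in the other direction. Write
$$X_h=\ell^h_{t,\rm MC}(f)-\ell^h_{t,\rm MC}(Q_\star),\qquad Y_h=\ell^h_{t,\rm TD}(f)-\ell^h_{t,\rm TD}(Q_\star).$$

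**Proposition 2 (Excess losses).** *For $h<H$ and $h\le H$, respectively,*
$$\mathbb EX_h\ge D_h-4G_h+2\cdot\mathbf 1\{h=1\}\,\mathbb E\,\mathrm{Regret}(\pi_f),\qquad\mathbb EY_h\ge\tfrac12A_h-2HD_{h+1}.$$
*Moreover $|X_h|,|Y_h|\le6$, $\ \mathbb EX_h^2\le36D_h$ and $\mathbb EY_h^2\le36A_h$.*

When the excess losses are small, these inequalities bound $D_h$ roughly by $\sqrt{D_{h+1}}$. This is the source of the exponent. Our weights combine them into a single inequality.

**Proposition 3 (One round).** *The variable $Z_t=L_t(f)-L_t(Q_\star)$ satisfies $\eta|Z_t|\le1$ and*
$$\mathbb EZ_t-\eta\,\mathbb EZ_t^2\ge2\,\mathbb E\,\mathrm{Regret}(\pi_f)-1032\,dH^2\kappa.$$

*Proof of Theorem 1.* Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, the update rule gives
$$\ln\frac{p_{t+1}(Q_\star)}{p_t(Q_\star)}=-\ln\mathbb E_{f\sim p_t}e^{-\eta Z_t}\ge\eta\,\mathbb E_{f\sim p_t}\big[Z_t-\eta Z_t^2\big].$$
The left side sums over $t$ to at most $\ln|\mathcal F|$. Also $\Lambda\le14d\lambda_H$, because $\lambda_{h+1}\ge2\lambda_h$. Taking expectations and applying Proposition 3,
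$$2\,\mathbb E\,\mathrm{Regret}(\hat\pi)\le1032\,dH^2\kappa+\frac{2016\,d\lambda_H\ln|\mathcal F|}{T}\le3048\,dH^2\kappa\le2\epsilon.$$
The number of episodes is $HT\le\kappa^{-2^{H-1}}\ln|\mathcal F|$. ∎

## 7 Proof of Theorem 2

### 7.1 Hidden signs

All our lower bounds use the same device. Actions lie in $\{0,\dots,N\}$, and ties go to the smallest action. Write $[N]=\{1,\dots,N\}$. Fix unit vectors $v_1,\dots,v_N\in\mathbb R^k$ whose inner products $\Gamma_{ia}=\langle v_i,v_a\rangle$ satisfy $|\Gamma_{ia}|\le\gamma$ for $i\ne a$. Such vectors exist with $k=\lceil4\gamma^{-2}\ln N\rceil$, by Hoeffding's inequality and a union bound for random sign vectors.

A *name* is an element of $[2^N]$, and a *table* is a bijection $\sigma:[2^N]\to\{\pm1\}^N$. We build MDPs $M_{j,\sigma}$ indexed by $j\in[N]$ and a table. They share their states, their initial distribution and the class $\mathcal F$. Some states carry a name $z$, drawn uniformly and independently when the state is entered. The table affects only the transitions out of these states, through the matrix
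$$K_{ia}(z)=\sigma_i(z)\,\sigma_a(z)\,\Gamma_{ia}\,\mathbf 1\{i\ne j\},\qquad i,a\in[N].$$
This matrix has rank at most $k$, its row $j$ is zero, and $K_{aa}=\mathbf 1\{a\ne j\}$. For uniform $z$ and fixed $a$, the entries $(K_{ia})_{i\ne a}$ are independent and have mean zero.

Let $\bar M_j$ be the MDP in which $\sigma(z)$ is replaced, at each use, by a fresh and unobserved uniform sign vector. In all our constructions, $K$ enters only through conditionally independent coordinates of the next state, and the law of coordinate $i\ne a$ is affine in $K_{ia}$. Hence $\bar M_j$ is obtained by setting these entries to zero.

**Lemma 1.** *Suppose that the following hold.*

1. *There is an MDP $M_0$ such that, for every $j$, the MDPs $\bar M_j$ and $M_0$ behave identically as long as action $j$ has not been chosen, except that the law of the last reward in $\bar M_j$ may have KL divergence up to $\delta$ from its law in $M_0$.*
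2. *Every policy with regret at most $\epsilon$ in $M_{j,\sigma}$ chooses action $j$ during an episode with probability at least $q$.*

*Then a learner that is $\epsilon$-successful on all $M_{j,\sigma}$ uses more than $\min\{N/(8H),\,1/(32\delta)\}-\lceil1/q\rceil$ episodes.*

The proof is in Appendix C.

### 7.2 The construction

The MDP has a main line of *hubs*. At the hub of step $h$, a fraction $\theta_h$ of the functions each claim that their own action is valuable. Hidden signs give these false claims low rank at each state. Implementing the signs requires a further state, a *fork*. The fork adds an identity matrix, scaled by about $\theta_h^2$, to the average Bellman errors. The next hub cancels this matrix, and a density $\theta_{h+1}\approx\theta_h^2$ is enough to do so. Only the last cancellation is visible in the rewards.

Let $N$ be the class size in Theorem 2. Set $\gamma=1/3$, $\alpha=1/16$ and
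$$\theta_1=32\epsilon,\qquad\theta_{h+1}=\frac{\theta_h^2}{1-\theta_h},\qquad\zeta=\alpha\theta_{H-1},\qquad\beta_h=2\alpha\,\mathbf 1\{h>1\},\qquad c_h=2-\theta_h+\mathbf 1\{h>1\}.$$
Since $\theta_1\le1/4$, induction gives
$$\theta_{h+1}\le\theta_h/3,\qquad2\theta_h\le(64\epsilon)^{2^{h-1}}.\tag{2}$$
Define baselines by $b_{H-2}=\frac12+\zeta$ and $b_h=b_{h+1}+2\alpha\theta_{h+1}$ for $h<H-2$. Let $e_a$ be the $a$-th standard basis vector of $\mathbb R^N$.

We now specify the states together with the class $\mathcal F=\{f_1,\dots,f_N\}$. Rewards occur only at step $H$, and an episode begins at a fresh hub.

**Leaves.** A leaf is a pair $(b,\omega)$ with $\omega\in\mathbb R^N$. At a leaf, $f_i=b+\omega_i$ for all actions. The leaf is copied from step to step, and at step $H$ it pays a Bernoulli reward with mean $b+\omega_j$.

**Forks, at step $h+1$ for $1\le h\le H-2$.** A fork is a set $W\subseteq[N]$, with
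$$f_i(W,a)=b_h+4\alpha\,\mathbf 1\{a=i\in W\}.$$
An action $a\in W$ leads to the leaf $(b_h,4\alpha e_a)$. Other actions lead to the leaf $(b_h,0)$.

**Hubs, at steps $h\le H-2$.** A hub consists of a name $z$ and a set $U\subseteq[N]$. In a fresh hub, $U$ contains each index independently with probability $\theta_h$. We set
$$f_i((z,U),a)=b_h+\alpha\,\mathbf 1\{i\in U,\ a\in U\}\,(1+\mathbf 1\{a=i\}).$$
An action $a\notin U$ leads to a fresh hub at step $h+1$. An action $a\in U$ has two equally likely outcomes:

- The leaf $\big(b_h,\ (2\alpha c_h\mathbf 1\{a=j\}-\beta_h)\,e_a\big)$.
- A fork $W\subseteq U$ with independent memberships, where
$$\Pr(a\in W)=\frac{\theta_h}2,\qquad\Pr(i\in W)=\frac{1-c_hK_{ia}(z)}2\quad\text{for }i\in U\setminus\{a\}.$$

**The last hub, at step $H-1$.** This state is just a name $z$, with $f_i(z,a)=\frac12+\zeta\,\mathbf 1\{a=i\}$. Action $0$ leads to the leaf $(\frac12,0)$. An action $a\in[N]$ leads to a leaf $(\frac12,\omega)$ with $\omega_a=-\zeta+2\zeta\,\mathbf 1\{a=j\}$. The other coordinates $\omega_i\in\{\pm2\zeta\}$ are independent, with means $-2\zeta K_{ia}(z)$.

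The probabilities are valid because $c_h\gamma\le1$. By (2), the baselines lie in $[\frac12,\frac12+\frac1{64}]$. All offsets from the baselines lie in $[-2\alpha,4\alpha]$, so all values lie in $[0,1]$.

### 7.3 Verifying the assumptions

**Realizability and embeddability.** Bellman errors vanish at forks, and at leaves before step $H$. At step $H$, the error of $f_i$ is $\omega_i-\omega_j$ for every action.

Consider a hub at step $h\le H-2$. If $a\notin U$, the error is zero by the definition of $b_h$. If $a\in U$ and $i\notin U$, then $f_i$ has value $b_h$ at every successor, so the error is again zero. If $a\in U$ and $i\in U\setminus\{a\}$, the expected next value is $b_h+\alpha(1-c_hK_{ia})$, so the error is $\alpha c_hK_{ia}$. If $i=a\in U$, the error is
$$2\alpha-\alpha\theta_h-\alpha c_h\mathbf 1\{a=j\}+\beta_h/2=\alpha c_h\mathbf 1\{a\ne j\}.$$
In all cases,
$$\mathcal E(f_i;(z,U),a)=\alpha c_hK_{ia}(z)\,\mathbf 1\{i\in U\}\,\mathbf 1\{a\in U\}.$$
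At the last hub, the error is $2\zeta K_{ia}(z)$ for $a\in[N]$ and zero for $a=0$.

Thus Assumption 3 holds with $d_2=k=\lceil36\ln N\rceil$. All errors of $f_j$ vanish, so $f_j=Q_\star$.

**Bellman rank.** Let $\pi$ be the switching policy that uses $f_{g_h}$ at step $h$. At a hub with $h\le H-2$, it plays $g_h$ if $g_h\in U$ and plays $0$ otherwise. So it reaches a fresh hub at step $h$ with probability
$$m_h=\prod_{l<h}(1-\theta_l),$$
which does not depend on $\pi$. Before step $H$, errors occur only at hubs. Their averages therefore do not depend on $\pi$, and the rank is at most one.

At step $H$, the average error of $f_i$ is $\mathbb E_\pi[\omega_i-\omega_j]$. Fix $i\ne j$. There are three contributions to $\mathbb E_\pi\omega_i$.

- *The fork following hub $h$.* It contributes only if $g_{h+1}=i$. Starting from the fresh hub, the probability of reaching a fork that contains $i$ is $\theta_h^2\cdot\frac12\cdot\frac12$ if $g_h\ne i$, since $K_{ig_h}$ has mean zero. It is $\theta_h\cdot\frac12\cdot\frac{\theta_h}2$ if $g_h=i$. In both cases the contribution is $m_h\alpha\theta_h^2\,\mathbf 1\{g_{h+1}=i\}$.
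- *The leaf entered directly from hub $h\le H-2$.* It contributes $-\frac12m_h\theta_h\beta_h\,\mathbf 1\{g_h=i\}$.
- *The last hub.* It contributes $-m_{H-1}\zeta\,\mathbf 1\{g_{H-1}=i\}$, since the off-diagonal entries of $K$ have mean zero.

Adding these and using the recursion for $\theta_h$,
$$\mathbb E_\pi\,\omega_i=\alpha\sum_{h=2}^{H-1}\big(m_{h-1}\theta_{h-1}^2-m_h\theta_h\big)\mathbf 1\{g_h=i\}=0.$$
So the average error at step $H$ is $-\mathbb E_\pi[\omega_j]\cdot\mathbf 1\{i\ne j\}$, which has rank at most one.

### 7.4 Completing the proof

Define $M_0$ by setting $K=0$, deleting all terms containing $\mathbf 1\{a=j\}$, and paying a Bernoulli reward with mean $b$ at a leaf $(b,\omega)$. Until action $j$ is chosen, $\bar M_j$ and $M_0$ have the same transitions. A leaf reached without action $j$ has $\omega_j=0$, unless it follows the last hub, in which case $b=\frac12$ and $|\omega_j|\le2\zeta$. Bounding KL divergence by $\chi^2$ divergence, the first condition of Lemma 1 holds with $\delta=16\zeta^2=\theta_{H-1}^2/16$.

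At the first hub, if $j\in U$, then every action other than $j$ loses at least $\alpha$. Hence
$$\mathrm{Regret}(\pi)\ge\alpha\big(\theta_1-\Pr(a^1=j)\big),$$
and the second condition holds with $q=16\epsilon$.

Put $y=1/(64\epsilon)\ge2$. By (2) and the choice of $N$, both $N/(8H)$ and $1/(32\delta)$ are at least $2y^{2^{H-1}}$. Also $\lceil1/q\rceil\le4y+1\le y^4\le y^{2^{H-1}}$. Lemma 1 now gives the theorem. ∎

## 8 Conclusion and Discussion

For RL with an unknown action embedding, completeness is what keeps errors from compounding over the horizon. Without it, learning remains possible when the rank condition covers switching policies, but each added step doubles the exponent of $1/\epsilon$. When the condition covers only greedy policies, the logarithmic dependence on the class size is lost altogether.

Some quantitative questions remain. Theorem 2 uses an embedding dimension logarithmic in $|\mathcal F|$, and we have not determined the exponent when this dimension is an absolute constant. We also do not give a matching upper bound for the setting of Theorem 4. Finally, TS-R enumerates $\mathcal F$, and we make no claim of computational efficiency.

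## References

- A. Agarwal and T. Zhang (2022a). Non-linear reinforcement learning in large action spaces: Structural conditions and sample-efficiency of posterior sampling. arXiv:2203.08248.
- A. Agarwal and T. Zhang (2022b). Model-based RL with optimistic posterior sampling: Structural conditions and sample complexity. arXiv:2206.07659.
- A. Bennett, N. Kallus and M. Oprescu (2023). Low-rank MDPs with continuous action spaces. arXiv:2311.03564.
- S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun and R. Wang (2021). Bilinear classes: A structural framework for provable generalization in RL. *ICML*.
- D. Foster, N. Golowich, J. Qian, A. Rakhlin and A. Sekhari (2023). Model-free reinforcement learning with the decision-estimation coefficient. *NeurIPS*.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*. arXiv:2111.10919.
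- Z. Jia, G. Li, A. Rakhlin, A. Sekhari and N. Srebro (2023). When is agnostic reinforcement learning statistically tractable? *NeurIPS*.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- C. Jin, Q. Liu and S. Miryoosefi (2021). Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*.
- J. Kiefer and J. Wolfowitz (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366.
- H. Liu, B. Snyder and C.-Y. Wei (2026). On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.
- H. Liu, C.-Y. Wei and J. Zimmert (2025a). Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974.
- H. Liu, C.-Y. Wei and J. Zimmert (2025b). An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882.
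- D. Russo and B. Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR*, 17.
- Y. Wang, R. Wang and S. Kakade (2021). An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. *NeurIPS*.
- G. Weisz, P. Amortila and Cs. Szepesvári (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*. arXiv:2010.01374.
- T. Zhang (2021). Feel-Good Thompson sampling for contextual bandits and reinforcement learning. arXiv:2110.00871.

## Appendix A: Related Work

**Learning without completeness.** OLIVE (Jiang et al., 2017; see also Jin et al., 2021) estimates the averages in Assumption 2 by importance weighting over actions. Bilinear classes (Du et al., 2021) assume a known discrepancy function for the same purpose. The guarantees of Foster et al. (2023) and Liu et al. (2025b) for these structural classes use either such an estimator or completeness. Liu et al. (2025a) treat problems where $Q_\star$ and $V_\star$ are both linear in known features. None of these results gives a bound under Assumptions 1–3.

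**Large action spaces.** The closest work is Agarwal and Zhang (2022a), from which we take the problem, the two levels of decoupling and the use of optimal design. Agarwal and Zhang (2022b) obtain an $\epsilon^{-4}$ rate for unknown embeddings given a realizable model class. Bennett et al. (2023) handle continuous actions in low-rank MDPs through smoothness.

**Posterior sampling.** Lemma 2 below is the trace inequality behind the analyses of Russo and Van Roy (2016) and Zhang (2021). The exponential weights argument in Section 6 is standard. The new parts of our upper bound are the Monte Carlo inequality in Proposition 2 and the recursion that resampling makes possible.

**Lower bounds.** Hiding a random table in a large state space is a technique from offline RL (Foster et al., 2022; Liu et al., 2026). Nearly orthogonal vectors with a geometrically decaying signal appear in Weisz et al. (2021) and Wang et al. (2021). Theorem 4 adds hidden signs to that approach. Theorem 2 relies on a different mechanism, the chain of cancellations that squares the signal at each step. Large exponents of $1/\epsilon$ also arise in agnostic policy learning (Jia et al., 2023), where no value function is assumed realizable.

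## Appendix B: Proofs of Propositions 1–3

**Lemma 2.** *Let $B(f,g)=\langle u(f),v(g)\rangle$ with $u,v$ taking values in $\mathbb R^d$, and let $f,g\sim p$ be independent. Then $\mathbb E|B(f,f)|\le\sqrt{d\,\mathbb EB(f,g)^2}$.*

*Proof.* Let $\Sigma=\mathbb E\,v(g)v(g)^\top$. On the support of $p$, the vector $v(f)$ lies in the range of $\Sigma$, so $|B(f,f)|\le\|u(f)\|_\Sigma\|v(f)\|_{\Sigma^\dagger}$. Apply Cauchy–Schwarz, using $\mathbb E\|u(f)\|_\Sigma^2=\mathbb EB(f,g)^2$ and $\mathbb E\|v(f)\|^2_{\Sigma^\dagger}\le d$. ∎

**Proof of Proposition 1.** Let $\nu_k$ be the law of $x_t^k$. For $h<k$, let $\nu_{h,k}$ be the law of the state at step $k$ of episode $h$. In episode $k$, the last redraw before step $k$ occurs at step $h$ with probability
$$\frac1h\prod_{l=h+1}^{k-1}\Big(1-\frac1l\Big)=\frac1{k-1}.$$
This event is independent of the state at step $h$. Therefore
$$\nu_k=\frac1{k-1}\sum_{h<k}\nu_{h,k},\qquad\text{and so}\qquad\nu_{h,k}\le H\nu_k.\tag{3}$$

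At step $H$, both $|f(x)-V_\star(x)|$ and $|\mathcal E(f;x,\pi_f(x))|$ are at most $\max_{a\in\mathcal A(x)}|f(x,a)-Q_\star(x,a)|$. Inequality (1) gives $\max\{D_H,S_H\}\le dA_H$.

Now let $h<H$. The bound $S_h\le2C_h$ holds because $|\mathcal E|\le2$. At each state $x$, apply Lemma 2 to $B(f,g)=\mathcal E(f;x,\pi_g(x))$, which factorizes by Assumption 3. With Jensen's inequality, this gives $C_h^2\le d\,\mathbb E\,\mathcal E(f;x_t^h,a_t^h)^2$. By the Bellman equation for $Q_\star$,
$$\mathcal E(f;x,a)=f(x,a)-Q_\star(x,a)-\mathbb E\,[f(y)-V_\star(y)\mid x,a],$$
where $y$ is the next state. Since $y_t^h\sim\nu_{h,h+1}$, inequality (3) yields $C_h^2\le2d(A_h+HD_{h+1})$.

For $k>h$, let $B_k(f,g)$ be the expectation of $\mathcal E(f;x^k,\pi_f(x^k))$ when $x^h\sim\nu_h$ and $\pi_g$ is followed from step $h$. Telescoping gives
$$G_h\le C_h+\sum_{k>h}\mathbb E\,B_k(f,f).$$
The redraws do not depend on the trajectory, so the roll-in defining $B_k(f,g)$ is a mixture of switching policies. By Assumption 2, $B_k$ factorizes in dimension $d$. Lemma 2, Jensen's inequality and (3) give
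$$\mathbb E\,B_k(f,f)\le\sqrt{d\,\mathbb E\,B_k(f,g)^2}\le\sqrt{d\,\mathbb E_f\,\mathbb E_{x\sim\nu_{h,k}}\mathcal E(f;x,\pi_f(x))^2}\le\sqrt{dHS_k}.$$
This is our only use of Assumption 2. Under its contextual form, apply Lemma 2 conditionally on $x^1$ and average using the concavity of the square root. The resulting bound is the same. ∎

**Proof of Proposition 2.** Fix $f$ and $x=x_t^h$. Put
$$e=f(x)-V_\star(x)\in[-1,1],\qquad\Delta=V_\star(x)-\mathbb E_{g\sim p_t}V^{\pi_g}(x)\ge0.$$
Then $X_h=e\,(f(x)+V_\star(x)-2R_t^h-4)$, so $|X_h|\le6|e|$. The conditional mean of $R_t^h$ is $V_\star(x)-\Delta$. Hence
$$\mathbb E[X_h\mid f,x]=e^2+2e\Delta-4e=e^2-4(e+\Delta)+2\Delta(2+e)\ge e^2-4(e+\Delta)+2\Delta.$$
Since $f$ and $g$ have the same law, $\mathbb E(e+\Delta)=G_h$. For $h=1$, we also have $\mathbb E\Delta=\mathbb E\,\mathrm{Regret}(\pi_f)$. This proves the claims about $X_h$.

Next fix $f$ and $(x,a)=(x_t^h,a_t^h)$. Put
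$$e=f(x,a)-Q_\star(x,a),\qquad\xi=\mathbb E\,[V_\star(y_t^h)-\bar f_t(y_t^h)\mid x,a].$$
Then $Y_h=e\,(f(x,a)+Q_\star(x,a)-2r_t^h-2\bar f_t(y_t^h))$, so $|Y_h|\le4|e|$. Its conditional mean is $e^2+2e\xi\ge e^2/2-2\xi^2$. For $h<H$, Jensen's inequality and (3) give $\mathbb E\xi^2\le HD_{h+1}$. For $h=H$, we have $\xi=0$. ∎

**Proof of Proposition 3.** The weights satisfy $\lambda_1=1$, $\lambda_h^2=\kappa\lambda_{h+1}$ and $\sum_{h<k}\lambda_h\le2\lambda_{k-1}$. By the AM–GM inequality,
$$2\lambda_{k-1}\sqrt{dHS_k}\le\tfrac12\lambda_kS_k+2dH\kappa.$$
Combining this with Proposition 1 gives
$$4\sum_{h<H}\lambda_hG_h\le8\sum_{h<H}\lambda_hC_h+2d\lambda_HA_H+8dH^2\kappa.$$
For $h<H$ we have $\lambda_h^2=8H\kappa\mu_h$, so
$$8\lambda_hC_h\le32\sqrt{dH\kappa\,\mu_h(A_h+HD_{h+1})}\le\tfrac14\mu_h(A_h+HD_{h+1})+1024\,dH\kappa.$$
Substitute these two bounds into the weighted sum of the inequalities in Proposition 2. The result is
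$$\mathbb EZ_t\ge2\,\mathbb E\,\mathrm{Regret}(\pi_f)+\sum_{h<H}\lambda_hD_h-\frac9{32}\sum_{h=2}^H\lambda_hD_h+\frac14\sum_{h<H}\mu_hA_h+4d\lambda_HA_H-1032\,dH^2\kappa.$$
Let $\Phi=\sum_{h<H}\lambda_hD_h+\sum_{h\le H}\mu_hA_h$. Using $D_H\le dA_H$ and $\mu_H=12d\lambda_H$, we obtain
$$\mathbb EZ_t\ge2\,\mathbb E\,\mathrm{Regret}(\pi_f)+\Phi/4-1032\,dH^2\kappa.$$
Finally, $|Z_t|\le6\Lambda$, and Cauchy–Schwarz gives $\mathbb EZ_t^2\le36\Lambda\Phi$. Thus $\eta|Z_t|\le1$ and $\eta\,\mathbb EZ_t^2\le\Phi/4$. ∎

## Appendix C: Proof of Lemma 1

Suppose a successful learner uses $n$ episodes, where $n'=n+\lceil1/q\rceil\le\min\{N/(8H),1/(32\delta)\}$. Extend it by running its output policy for $\lceil1/q\rceil$ more episodes. Let $E_j$ be the event that action $j$ is ever chosen. In every $M_{j,\sigma}$, this event has probability at least $(1-1/e)/2>0.3$. We contradict this in three steps.

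*Removing the table.* Draw $\sigma$ uniformly, and draw in advance the $m=n'H$ names that might be needed. Compare the sequence $(z_l,\sigma(z_l))_{l\le m}$ with a sequence of independent uniform pairs $(z_l,s_l)_{l\le m}$. The first, conditioned on distinct names, has the same law as the second, conditioned on distinct names and distinct sign vectors. Their total variation distance is therefore at most $m^22^{-N}\le N^22^{-N}/64<0.02$. The same bound holds between the interaction with $M_{j,\sigma}$, averaged over $\sigma$, and the interaction with $\bar M_j$.

*Passing to $M_0$.* Consider the process that follows $\bar M_j$ until action $j$ is first chosen, and follows $M_0$ from that choice onward. It gives $E_j$ the same probability as $\bar M_j$ does. By the chain rule, its KL divergence from the interaction with $M_0$ is at most $n'\delta$. By Pinsker's inequality, the probabilities of $E_j$ differ by at most $\sqrt{n'\delta/2}\le1/8$.

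*Counting actions.* At most $n'H$ actions are chosen in $M_0$. The probability of $E_j$ in $M_0$, averaged over $j$, is therefore at most $n'H/N\le1/8$.

So the probability of $E_j$ in $M_{j,\sigma}$, averaged over $j$ and $\sigma$, is less than $0.27$, a contradiction. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** Use the device of Section 7.1 with $v_i=(\cos(\pi i/N),\sin(\pi i/N))$ and $\gamma=\cos(\pi/N)\in[\frac12,1)$. Leaves are as in Section 7.2. The initial state is a name $z$, with
$$f_i(z,0)=0,\qquad f_i(z,i)=\frac1{4\gamma},\qquad f_i(z,a)=\frac14\quad\text{for all other }a.$$
Action $0$ leads to the leaf $(0,0)$. An action $a\in[N]$ has two equally likely outcomes:

- The leaf $\big(0,\frac1{2\gamma}\mathbf 1\{a=j\}e_a\big)$.
- A fork $W\subseteq[N]\setminus\{a\}$ that contains each $i\ne a$ independently with probability $\frac12(1-K_{ia}(z)/\gamma)$.

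At a fork, $f_i(W,a)=\mathbf 1\{a=i\in W\}$. An action $a\in W$ leads to the leaf $(0,e_a)$, and other actions lead to $(0,0)$. Copying $z$ into later states, as is customary for contexts, changes nothing below.

At step 1, the Bellman error is $K_{ia}(z)/(4\gamma)$ for $a\in[N]$ and zero for $a=0$. At step 2 it is zero, and at step 3 it is $\omega_i-\omega_j$. Thus $f_j=Q_\star$, and Assumption 3 holds with $d_2=2$.

Only step 3 needs checking for Assumption 2. The policy $\pi_{f_g}$ first plays $g$. Any fork it reaches excludes $g$, so it then plays $0$. For every $z$, the average error of $f_i$ at step 3 is therefore
$$-\frac1{4\gamma}\,\mathbf 1\{g=j\}\,\mathbf 1\{i\ne j\}.$$
Both forms of Assumption 2 hold with $d_1=1$.

No reward is obtained without action $j$, while $V_\star(z)\ge1/4$. Define $M_0$ as in Section 7.4. Lemma 1 applies with $\delta=0$ and $q=1/8$, and gives the bound $N/24-8$. ∎

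**Proof of Corollary 2.** Let $H=2m+2$, and take the preceding family with $N=2^m-1$. Replace each of its first two steps by $m$ steps in which the learner spells out the action in binary, most significant bit first. The state records the bits chosen so far. After the first action $a$ is spelled, insert one step at the state $(z,a)$, where both bits trigger the original first transition.

At a spelling step, let the value that $f_i$ gives to a bit be the largest original value among actions consistent with that bit and the earlier ones. At the inserted step, both bits have value $f_i(z,a)$. With ties going to $0$, each greedy policy spells its original action.

Bellman errors vanish at spelling steps. Given the context $z$, the roll-in $\pi_{f_g}$ reaches $(z,g)$ at the inserted step. There the error of $f_i$ is $K_{ig}(z)/(4\gamma)$, a matrix of rank at most two. The last step is unchanged, and $f_j$ remains the optimal value function.

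One episode of the original MDP simulates one episode of the new MDP, and policies transfer with the same value. So Theorem 3 gives a lower bound of $(2^m-1)/24-8$. ∎

## Appendix E: Proof of Theorem 4

Let $N=8H\cdot4^{H+1}$, $\gamma=1/16$ and $\Delta_h=2^{-h-4}$. Set $b_H=1/4$ and $b_h=b_{h+1}+3\Delta_h$. The actions are $[N]$. A state is a pair $x=(z,s)$, where $z$ is a fresh name and $s\in\{\pm1\}^N$. Initially $s$ is uniform. Define
$$f_i^h(x,a)=b_h+\Delta_h(s_a+4\Gamma_{ia}),\qquad\mathcal F=\prod_{h=1}^H\{f_1^h,\dots,f_N^h\}.$$
The unique greedy action of $f_i^h$ is $i$, so $f_i^h(x)=b_h+\Delta_h(s_i+4)$.

At a step $h<H$, action $a$ earns $\Delta_h(1+s_a+4\cdot\mathbf 1\{a=j\})$. The next signs $s_l'$ are independent, with mean $8(\Gamma_{la}-K_{la}(z))\in[-1,1]$ for $l\ne a$ and mean zero for $l=a$. At step $H$, the reward is half of a Bernoulli variable with mean $2f_j^H(x,a)$. All function values lie in $[0,1]$, and the total reward is at most $7/8$.

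Suppose $f\in\mathcal F$ uses index $i$ at step $h<H$ and index $l$ at step $h+1$. The definition of $b_h$ gives
$$\mathbb E\,[r^h+f_l^{h+1}(x^{h+1})\mid x,a]=b_h+\Delta_h\big(s_a+4\cdot\mathbf 1\{a=j\}+4(\Gamma_{la}-K_{la})\mathbf 1\{l\ne a\}\big).$$
Since $\Gamma_{aa}-K_{aa}=\mathbf 1\{a=j\}$, it follows that
$$\mathcal E(f;x,a)=4\Delta_h\big(\Gamma_{ia}-\Gamma_{la}+K_{la}(z)-\mathbf 1\{a=j\}\mathbf 1\{l\ne j\}\big).$$
At step $H$, the error is $4\Delta_H(\Gamma_{ia}-\Gamma_{ja})$.

These errors vanish when every index is $j$, so Assumption 1 holds. They have rank at most $2k+1=O(H)$ at each state, so Assumption 3 holds. The error at the greedy action depends on the state only through its name, which is uniform under every roll-in. So Assumption 2 holds for all policies with $d_1=1$.

Define $M_0$ by setting $K=0$, deleting the term $\mathbf 1\{a=j\}$, and using the Bernoulli mean $\frac12+2\Delta_Hs_a$ at the last step. For $a\ne j$, the two Bernoulli means differ by at most $8\Delta_H\gamma=\Delta_H/2$. The first condition of Lemma 1 therefore holds with $\delta=2\Delta_H^2$, for which $1/(32\delta)=4^{H+1}$.

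A first action other than $j$ loses at least $\Delta_1(2-4\gamma)=7/128$. So the second condition holds with $\epsilon=1/128$ and $q=6/7$. Lemma 1 gives a lower bound of $4^{H+1}-2\ge4^H$ episodes. ∎
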